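# Quantile Multi-Armed Bandits Without a Trusted Curator: Optimal Best-Arm Identification at Every Level of Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the arm with the highest $q$-quantile when every reward is privatized by its owner. With a trusted curator, the number of pulls is known not to depend on the size of the reward domain. For $\epsilon$-local differential privacy and an ordered domain of size $N$, we determine the minimax number of pulls as a function of the gaps of the $K$ arms, for every $\epsilon\in(0,\infty)$. First, we give a successive elimination algorithm that compares all arms with a common threshold without learning that threshold. Second, we prove a lower bound using a vector-valued Hilbert transform inequality. For fixed quantile level and confidence, the bounds match up to factors polynomial in $\log K$, $\log(1/\Delta_{\min})$ and $\log\log N$. The domain enters as $(\log N)^{2/3}$ under strong privacy and as $(\log N)^{1/2}$ under weak privacy, whereas estimating a quantile has a cost linear in $\log N$. Under weak privacy the complexity is $H+\sqrt{H\log N}/\epsilon$, where $H$ is the non-private complexity. In particular, no finite $\epsilon$ admits a domain-free guarantee.

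## I. Introduction

In a stochastic multi-armed bandit, a learner repeatedly selects one of $K$ arms and receives a reward drawn from that arm's distribution. We consider the task of finding, with few pulls, the arm whose $q$-quantile is largest. In many uses of this criterion the rewards belong to individuals:

1. The arms are versions of an application, and the rewards are latencies measured on users' devices.
2. The arms are training programs, and the rewards are the later incomes of the participants.

Nikolakakis, Kalogerias, Sheffet and Sarwate [1] introduced a gap $\Delta_i$ for this problem and showed that about $H=\sum_i\Delta_i^{-2}$ pulls are necessary and sufficient. They also gave a differentially private algorithm whose cost does not depend on the reward domain, although privately *estimating* a quantile must depend on it. They suggested that this difference between identification and estimation could matter for other private algorithms.

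Their algorithm needs a trusted curator, who compares the raw rewards of different individuals. Under local differential privacy (LDP) nobody sees two rewards, and each individual leaves after sending one randomized report. We ask how much of the advantage of identification survives. Write $d=\log_2N$, and let $\tilde\Theta$ hide the logarithmic factors named in the abstract. Our contributions are the following.

- We characterize the sample complexity by one variational formula (Definition 3), valid for all $\epsilon$. The algorithm (Theorem 2) needs no knowledge of the gaps and no regularity of the distributions. The lower bound (Theorem 3) covers arbitrary adaptively chosen channels.
- The two ends of the formula are (Corollary 1)
$$
\tilde\Theta\bigg(\frac{H+d^{2/3}\big(\sum_i\Delta_i^{-6}\big)^{1/3}}{\epsilon^2}\bigg)\ \text{ if }\epsilon\le1,\qquad
\tilde\Theta\bigg(H+\frac{\sqrt{Hd}}{\epsilon}\bigg)\ \text{ if }\epsilon\ge\log\frac d{\Delta_{\min}} .
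$$
The arms therefore share the cost of the domain. For equal gaps this cost grows as $K^{1/3}$ in the first regime and $K^{1/2}$ in the second.
- For rewards in $[0,1]$, no bound in terms of the gaps holds at any finite $\epsilon$ (Corollary 2). On finite domains, however, identification remains polynomially cheaper in $d$ than estimation (Proposition 1).
- The square-root law also holds without privacy, when reports have bounded length (Corollary 3).

### A. Prior Work

Quantile best-arm identification was studied by Szörényi et al. [2], David and Shimkin [3], and Howard and Ramdas [4]. We take the gap and the treatment of ties from [1]. Our outer loop is epoch-based successive elimination, as in [1], [5].

*1) Comparison with estimation-based approaches.* Gaboardi, Rogers and Sheffet [6] estimate a quantile under LDP by binary search. Aamand et al. [7] show that $\Theta(d/(\epsilon\Delta)^2)$ individuals are necessary and sufficient for rank error $\Delta$ when $\epsilon<1$. Bandit algorithms built on such estimates pay linearly in $d$. Cai, Hu and Wu [8] treat locally private quantile best-arm identification under density assumptions. Their correctness guarantee is asymptotic, and they give no finite-sample bound on the number of pulls. Protocols for pairwise rank statistics [9], [10] have error polynomial in $d$. To our knowledge, no earlier work gives a bound sublinear in $d$ for our problem, or a lower bound that grows with $d$.

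*2) Prior work on local privacy and communication.* The local model is developed in [11], [12]. We use the frequency oracle of Wang et al. [13] and the hash-and-decode approach to heavy hitters of Bassily and Smith [14]. Comparing integers through hashes of their prefixes is classical [15], and two-round protocols for that task need about $\sqrt d$ bits [16]. Our setting differs because the two sides are unknown distributions and no sample can be consulted twice. Hilbert-type kernels appear in the discrepancy of the greater-than function [17]. Our lower bound uses the norm of the discrete Hilbert transform [18] and the John–Nirenberg inequality [19].

## II. Problem Statement

Arm $i\in\{1,\dots,K\}$ has law $\nu_i$ and CDF $F_i$ on $\mathcal X=\{0,\dots,N-1\}$, where $N=2^d$, $d\ge3$ and $K\ge2$. Fix $q\in(0,1)$ and put $\bar q=\min\{q,1-q\}$. Let $F_i^{-1}(z)=\min\{x:F_i(x)\ge z\}$. We assume that $i^*=\arg\max_iF_i^{-1}(q)$ is unique. The letters $c,C$ denote positive absolute constants that may change between occurrences.

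**Definition 1** ([1]). The gap of an arm $i\ne i^*$ is
$$
\Delta_i=\sup\{\eta\in[0,\bar q):F_i^{-1}(q+\eta)\le F_{i^*}^{-1}(q-\eta)\}.
$$
We assume that the gaps are positive and sort them as $\Delta_{(1)}\le\dots\le\Delta_{(K-1)}$.

**Definition 2.** At each time $t$, an *$\epsilon$-LDP policy* uses past reports and its own randomness to choose an arm and a channel $Q_t$. The channel must satisfy $Q_t(E\mid x)\le e^\epsilon Q_t(E\mid x')$ for all rewards $x,x'$ and events $E$. A new individual draws a reward $X$ from the arm, and the learner sees only a report drawn from $Q_t(\cdot\mid X)$.

**Definition 3.** Let
$$
b=1+\epsilon,\qquad \zeta=\frac{e^\epsilon}{(e^\epsilon-1)^2},\qquad \varphi(x)=\frac1x+\frac{\zeta}{x^2},
$$
and define
$$
\Psi(k,\Delta)=\frac{k}{\Delta^2}+\min_{0<\rho\le1}\Big\{\frac{\rho d}{b^2}\,\varphi(\Delta)+k\,\varphi(\rho\Delta)\Big\},\qquad \Psi^*=\max_{1\le i<K}\Psi(i,\Delta_{(i)}).
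$$

Roughly, $\varphi(x)$ pulls detect an event of probability $x$. The learner inspects a fraction $\rho$ of the bit positions of a threshold, once for all arms. Each of $k$ arms then detects the rewards that first differ from the threshold at an inspected position.

With $W=d\varphi(\Delta)/b^2$, we have up to absolute constants
$$
\Psi(k,\Delta)\asymp\frac k{\Delta^2}+k\varphi(\Delta)+\Big(\frac{kW}{\Delta}\Big)^{1/2}+\Big(\frac{k\zeta W^2}{\Delta^2}\Big)^{1/3}.\tag{1}
$$
The lower estimate follows from the AM–GM inequality. For the upper estimate, let $\rho$ be the larger of $(k/(W\Delta))^{1/2}$ and $(k\zeta/(W\Delta^2))^{1/3}$, capped at $1$. We will also use that $x\varphi(x)$ is nonincreasing and that $\varphi(x/t)\le t^2\varphi(x)$ for $t\ge1$.

## III. Concentration Bound

**Theorem 1** (Private histogram). *Let $g$ be a possibly randomized map from $\mathcal X$ to a finite set of cells. From $n$ pulls of an arm, an $\epsilon$-LDP learner can estimate all cell probabilities simultaneously. For each cell, of probability $w$ and with estimate $\hat w$, and each $\eta\in(0,1]$,*
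$$
\mathbb P(|\hat w-w|>\eta)\le2\exp\Big(-\frac{n\eta^2}{11(w+\zeta+\eta)}\Big).
$$

The mechanism is that of [13], and the proof is in Appendix A. For $\lambda\ge1$ and $\sigma\le1$, each of the following holds for a given cell with probability at least $1-e^{-\lambda}$:
$$
n\ge C\lambda\frac{1+\zeta}{\eta^2}\ \Rightarrow\ |\hat w-w|\le\eta,\qquad\quad n\ge C\lambda\varphi(\sigma)\ \Rightarrow\ |\hat w-w|\le\frac{w+\sigma}8.\tag{2}
$$

## IV. A Locally Private Algorithm for Best-Quantile-Arm Identification

### A. Successive Elimination Algorithm

Given a set $\mathcal A$ of active arms and a resolution $\gamma\le\bar q/4$, the algorithm uses two subroutines.

- $\mathrm{Pivot}(a)$ fixes a point $p$ with $F_a(p-1)\le q-\gamma$ and $F_a(p)\ge q-2\gamma$. It returns only a *handle* for $p$, which is a means of asking questions about it.
- $\mathrm{Rank}(p)$ uses the handle to compute estimates $\hat F_i(p-1)$ and $\hat F_i(p)$, with error at most $\gamma/4$, for all $i\in\mathcal A$.

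> **Algorithm 1: Locally private successive elimination**
>
> 1. Set $\mathcal A\gets\{1,\dots,K\}$.
> 2. For $r=1,2,\dots$, while $|\mathcal A|>1$:
>    - Set $\gamma_r\gets2^{-r-1}\bar q$.
>    - Run $\mathrm{Screen}(\mathcal A,\gamma_r)$ independently $\lceil8\log(2r^2/\delta)\rceil$ times.
>    - Delete the arms rejected in more than half of the runs.
> 3. Return the remaining arm (any arm if none remains).
>
> **Screen$(\mathcal A,\gamma)$**
>
> 1. Set $P\gets\mathcal A$.
> 2. While $P\neq\emptyset$, for at most $\lceil\log_2|\mathcal A|\rceil+3$ rounds:
>    - Draw $a$ uniformly from $P$, set $p\gets\mathrm{Pivot}(a)$, and call $\mathrm{Rank}(p)$.
>    - Set $P\gets\{i\in P:\hat F_i(p)<q-5\gamma/2\}$.
> 3. With the last $p$, reject each $i\in\mathcal A$ such that $\hat F_i(p)>q+\gamma/2$ and $\hat F_j(p-1)<q-\gamma/2$ for some $j\in\mathcal A\setminus\{i\}$.

### B. Working with a Hidden Threshold

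Fix one run of Screen and put
$$
k=|\mathcal A|,\qquad \Psi=\Psi(k,\gamma),\qquad \Lambda=\lceil C_0\log(Kd/\gamma)\rceil,\qquad \alpha=\gamma/\Lambda^2 .
$$
In this subsection $\tilde O$ hides powers of $\Lambda$. Both $k(1+\zeta)/\alpha^2$ and $k\varphi(\alpha)$ are $\tilde O(\Psi)$.

We distinguish two regimes, with different *word lengths* $\omega$.

- In the *noisy regime*, $\epsilon<8\Lambda$, we set $\omega=1$.
- In the *clear regime*, $\epsilon\ge8\Lambda$, we set $\omega=\lfloor\epsilon/4\rfloor$. Here an individual can send a letter from an alphabet of size $d2^\omega+1\le e^{\epsilon/2}$ by randomized response, giving the true letter $e^\epsilon$ times the probability of each other letter. This is $\epsilon$-LDP, and the letter is altered with probability at most $e^{-4\Lambda}$.

In both regimes $b/\omega=\tilde O(1)$.

The claims below hold outside *negligible* events, each of conditional probability at most $e^{-\Lambda}$. A run involves at most $(Kd\Lambda/\gamma)^C$ such events, including altered letters, where $C$ does not depend on $C_0$. We fix the absolute constant $C_0$ so that their union has probability at most $1/8$, and so that $\Lambda\ge16$ and $(d+1)e^{-\Lambda}\le\alpha^2/64$. A run that would exceed the pull bounds proved below, or reaches an undefined instruction, stops and rejects nothing.

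Write rewards in binary, and let $x|_\ell$ be the prefix of $x$ of length $\ell$. A *node* is a binary string $v$ of length $|v|\le d$. We identify it with the interval of rewards that begin with $v$. Nodes of length $d$ are points.

**Definition 4.** A *handle of strength* $m\in[\alpha,1]$ for a node $v$ consists of an arm $a$, a set $S\subseteq\mathcal X$ and a node-valued map $f$ on $S$, all known to the learner along with $m$, such that
$$
\nu_a\{x\in S:f(x)=v\}\ge m,\qquad \nu_a\{x\in S:f(x)\ne v\}\le\alpha/4 .
$$

Composing $f$ with a known map gives a handle of the same strength for any node that is a known function of $v$. The root has a trivial handle.

**Lemma 1.** *Suppose $v$ has a handle of strength $m$.*

*(a) Reading. Any known function of $v$ with values in $\{0,1\}^t$ can be learned with $\tilde O((1+t/b)\varphi(m))$ pulls. In particular, we may regard $|v|$ as known.*

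*(b) Covering. Let $h$ be a fresh uniformly random map from nodes to $\{0,1\}^{4\Lambda}$. For a prefix $u$ of $v$, define its cover $\tilde u=\{x:h(x|_{|u|})=h(u)\}\supseteq u$, which becomes known once $h(u)$ is read. Then $\nu_i(\tilde u\setminus u)\le e^{-\Lambda}$ for all $i$. Hence $\nu_i(u)$ can be estimated within $\alpha$ for all $i\in\mathcal A$ with $\tilde O(\Psi)$ pulls. If $\nu_i(u)\ge m'\ge\alpha$, then $(i,\tilde u,x\mapsto x|_{|u|})$ is a handle of strength $m'$ for $u$.*

*(c) Heaviest descendant. Fix an arm $a$ and a length $\ell\ge|v|$. Let $\mu$ be the largest $\nu_a$-mass of a node of length $\ell$ inside $v$. With $\tilde O(\Psi)$ pulls one can estimate $\mu$ within $\alpha$ and, if $\mu\ge2\alpha$, obtain a handle for such a node of mass at least $\mu-\alpha$.*

The proof is in Appendix B. The next lemma is the main step of the upper bound.

**Lemma 2.** *Let $v$ have a handle of strength $m$. Let $u$ be a prefix of $v$, of known length, with $\nu_i(u)\le13m$ for all $i\in\mathcal A$. With $\tilde O(\Psi)$ pulls one can estimate*
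$$
\lambda_i=\nu_i\{x\in u:x<\min v\}
$$
*within $\alpha$ for all $i\in\mathcal A$.*

*Proof.* Let $\rho$ attain the minimum in $\Psi(k,\gamma)$, and put
$$
\sigma=\rho\alpha,\qquad B=\lceil\alpha/(\rho m)\rceil,\qquad \kappa=10^4\Lambda m/\alpha^2 .
$$
Cut the positions $|u|+1,\dots,|v|$ into *words* of $\omega$ bits, and group the words into *blocks* of $B$ words. The last word and block may be shorter. There are $D\le1+d/(\omega B)$ blocks. Draw one map $h$, which defines covers for all prefixes of $v$.

*Step 1: weigh the blocks.* Read the covers at the block boundaries. Let $R_j$ consist of the $x\in\tilde u$ for which $j$ is the first block at whose end $x$ lies outside the cover. These sets are disjoint and known. Put $w_{ij}=\nu_i(R_j)$, so that $\sum_jw_{ij}\le14m$. By (2), $\tilde O(\varphi(\sigma))$ pulls per arm give estimates with $|\hat w_{ij}-w_{ij}|\le(w_{ij}+\sigma)/8$.

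*Step 2: sample blocks.* Set
$$
\pi_j=\min\Big\{1,\ \kappa\max_{i\in\mathcal A}(\hat w_{ij}+2\sigma)\Big\}\ \ge\ \pi_0:=\min\{1,\kappa\sigma\}.
$$
Form a set $J$, common to all arms, by including each $j$ independently with probability $\pi_j$. Read the covers at all word boundaries in the blocks of $J$.

For $x\in R_j$, the *exit word* is the first word of block $j$ at whose end $x$ lies outside the cover. In the clear regime, call $x$ *left* if its bits in the exit word are lexicographically smaller than those of $v$. In the noisy regime, call $x$ left if its single bit in that word is $0$. These definitions do not depend on $J$.

Let $y_{ij}=\nu_i\{x\in R_j:x\text{ is left}\}$. Outside a set of mass $(d+1)e^{-\Lambda}$, every cover agrees with its node. There the exit word is the first word in which $x$ differs from $v$, and being left means $x\in u$ and $x<\min v$. Hence $|\sum_jy_{ij}-\lambda_i|\le\alpha/3$.

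The sum $Y_i=\sum_{j\in J}y_{ij}/\pi_j$ has conditional mean $\sum_jy_{ij}$. If $\pi_j<1$, then $\pi_j\ge\kappa w_{ij}/2$. So each random summand is at most $2/\kappa$, and the variance is at most $28m/\kappa$. Bernstein's inequality gives $|Y_i-\sum_jy_{ij}|\le\alpha/3$.

*Step 3: estimate $Y_i$.* An individual with reward in $R_j$, $j\in J$, declares itself *selected* with probability $\pi_0/\pi_j$. Other individuals are not selected. A pull of arm $i$ is selected and left with probability $\pi_0Y_i\le15\pi_0m$. It suffices to estimate this probability within $\pi_0\alpha/3$.

In the noisy regime a selected individual knows whether it is left, and we apply Theorem 1. In the clear regime a selected individual sends the position and bits of its exit word, and the others send a blank. Given these messages, the number of selected left individuals of each arm is a known function of $v$. We read these $k$ counts with $\tilde O(k\varphi(m))$ pulls and apply Bernstein's inequality to them.

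In either regime, the number of pulls needed per arm is
$$
\tilde O\Big(\frac{\pi_0m+\zeta}{(\pi_0\alpha)^2}\Big)=\tilde O\Big(\varphi(\sigma)+\frac{1+\zeta}{\alpha^2}\Big),
$$
because either $\pi_0=1$ or $\pi_0\ge m\sigma/\alpha^2\ge\sigma/\alpha$. Summed over the arms, this and the histograms of Step 1 cost $\tilde O(\Psi)$.

*Cost of the covers.* We have $\sum_j\pi_j\le\kappa(28km+3D\sigma)$. By a Chernoff bound, and since $1/B\le\rho m/\alpha$ and $\sigma\le\alpha\le m$, the number of covers read is at most
$$
D+1+B|J|=\tilde O\Big(\frac{\rho dm}{\omega\alpha}+\frac{Bkm^2}{\alpha^2}\Big).
$$
They are read in two batches. By Lemma 1(a), the number of pulls is $\tilde O$ of
$$
\frac{\rho d\,m\varphi(m)}{b\,\omega\,\alpha}+\frac{Bkm^2\varphi(m)}{\alpha^2}\ \le\ \frac{\rho d\,\varphi(\alpha)}{b\,\omega}+\frac{k(m+\zeta)}{\alpha^2}+\frac{k\varphi(\alpha)}\rho .
$$
Here we used $m\varphi(m)\le\alpha\varphi(\alpha)$ and $B\le1+\alpha/(\rho m)$. Since $\varphi(\alpha)/\rho\le\varphi(\rho\alpha)$, the right side is $\tilde O(\Psi)$. ∎

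Lemma 2 needs a handle whose strength is comparable to the mass of $u$. We meet this requirement by reading each part of the threshold from an arm that has nearly the most mass there.

**Lemma 3.** *Given a handle for a point $p$, $\mathrm{Rank}(p)$ can be carried out with $\tilde O(\Psi)$ pulls.*

*Proof.* For any chain of prefixes $u_0,\dots,u_s$ from the root to $p$, the sets $\{x\in u_{j-1}:x<\min u_j\}$ partition $\{x<p\}$. We build such a chain and estimate the mass of each part. Let $\mu(\ell)=\max_{i\in\mathcal A}\nu_i(p|_\ell)$, which Lemma 1(b) estimates within $\alpha$.

Start at $\ell=0$. While $\ell<d$, compute an estimate $\hat\mu$ of $\mu(\ell)$. If $\hat\mu\le12\alpha$, apply Lemma 2 to $(p|_\ell,p)$ with $m=\alpha$, and stop.

Otherwise put $m=\hat\mu/4>3\alpha$. Bisect over lengths, comparing the estimates with $m+\alpha$. This finds a length $\ell'\ge\ell$ and an arm $i$ such that $\nu_i(p|_{\ell'})\ge m$, and either $\ell'=d$ or $\mu(\ell'+1)\le m+2\alpha$. Lemma 1(b) gives a handle of strength $m$ for $p|_{\ell'}$. As $\mu(\ell)\le4m+\alpha$, Lemma 2 applies to $(p|_\ell,p|_{\ell'})$.

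If $\ell'=d$, stop. If not, read the next bit of $p$. The part between $p|_{\ell'}$ and $p|_{\ell'+1}$ is either empty or the left child of $p|_{\ell'}$, whose mass Lemma 1(b) estimates. Continue from $\ell'+1$. The next value of $\hat\mu$ is at most $m+3\alpha\le\hat\mu/2$.

There are at most $\Lambda$ iterations, each contributing error at most $2\alpha$. We also estimate $\nu_i(\{p\})$ by Lemma 1(b). The total error is at most $(2\Lambda+1)\alpha\le\gamma/4$. ∎

**Lemma 4.** *$\mathrm{Pivot}(a)$ can be carried out with $\tilde O(\Psi)$ pulls.*

*Proof.* Put $z=q-3\gamma/2$. Starting at the root, we maintain a node $u$ with a handle such that
$$
F_a(\min u-1)\le z+\gamma/4,\qquad F_a(\max u)\ge z-\gamma/4.\tag{3}
$$
Estimate $\nu_a(u)$ within $\alpha$ by $\hat m$. If $u$ is a point or $\hat m\le14\alpha$, take $p=\min u$. The required inequalities follow from (3) and $15\alpha\le\gamma/4$.

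Otherwise bisect over lengths with Lemma 1(c), comparing its estimates with $\hat m/2$. This gives a handle for a node $v\subseteq u$ with
$$
\nu_a(v)\ge\hat m/2-2\alpha\ge\nu_a(u)/3,
$$
whose children, if it has any, have mass at most $\hat m/2+\alpha\le2\nu_a(u)/3$.

Partition $u$ into the nodes that branch off the path from $u$ to $v$, together with the two children of $v$ (or $v$ itself, if it is a point). There are at most $d+1$ pieces, and each is a point or has mass at most $2\nu_a(u)/3$. The $j$-th piece from the left and its minimum are known functions of $v$, so they have handles. Bisection over $j$, comparing the estimates of Lemma 3 with $z$, finds a piece that satisfies (3). We continue with that piece. The procedure ends after $O(\log(1/\alpha))$ iterations. ∎

### C. Analysis

**Theorem 2.** *Let $\epsilon>0$ and $\delta\in(0,1/2]$. Algorithm 1 is $\epsilon$-LDP. With probability at least $1-\delta$, it returns $i^*$ after at most*
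$$
\Psi^*\,\log(1/\delta)\,\log^C\big(Kd/\Delta_{(1)}\big)
$$
*pulls.*

We first analyze a single run of Screen.

**Lemma 5.** *Suppose $i^*\in\mathcal A$. With probability at least $3/4$, $\mathrm{Screen}(\mathcal A,\gamma)$ keeps $i^*$ and rejects every $i\in\mathcal A$ with $\Delta_i>3\gamma$.*

*Proof.* Work outside the negligible events. An arm that stays in $P$ has $F_i(p)<q-2\gamma$, and an arm that leaves has $F_i(p)>q-3\gamma$. Put $x_i=F_i^{-1}(q-2\gamma)$. Every arm that stays satisfies $x_i>p\ge x_a$. Since $a$ is uniform in $P$, at most half of the arms in $P$ have $x_i>x_a$ on average. Thus the probability that no negligible event occurs and $P$ ends nonempty is at most $1/8$.

Suppose $P$ ends empty. The same inequalities show that successive pivots increase. The last pivot $p$, with its arm $a$, therefore satisfies
$$
F_{i^*}^{-1}(q-3\gamma)\le p,\qquad F_a(p-1)\le q-\gamma .
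$$

If $i$ is rejected with witness $j$, then $F_i^{-1}(q)\le p\le F_j^{-1}(q)$. By uniqueness of the best arm, $i\ne i^*$.

Now let $\Delta_i>3\gamma$. Then $F_i^{-1}(q+3\gamma)\le F_{i^*}^{-1}(q-3\gamma)\le p$, so $\hat F_i(p)>q+\gamma/2$. If $i\ne a$, then $a$ is a witness. If $i=a$, then $p\le F_a^{-1}(q+3\gamma)\le F_{i^*}^{-1}(q-3\gamma)$. Hence $F_{i^*}(p-1)<q-3\gamma$, and $i^*$ is a witness. ∎

*Proof of Theorem 2.* Each individual sends one report, by the mechanism of Theorem 1 or by randomized response. This proves privacy.

By Lemma 5 and Hoeffding's inequality, more than half of the runs in epoch $r$ succeed, except with probability $\delta/(2r^2)$. So with probability at least $1-\delta$, every epoch keeps $i^*$ and deletes all arms with $\Delta_i>3\gamma_r$.

On this event, all suboptimal arms active in epoch $r$ have gap at most $6\gamma_r$. For $r=1$ this holds because $\Delta_i\le\bar q=4\gamma_1$. If $k\ge2$ arms are active, then $\Delta_{(k-1)}\le6\gamma_r$, and
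$$
\Psi(k,\gamma_r)\le72\,\Psi(k-1,\Delta_{(k-1)})\le72\,\Psi^* .
$$
There are at most $\log_2(2/\Delta_{(1)})$ epochs. By Lemmas 3 and 4, each run of Screen costs $\tilde O(\Psi(k,\gamma_r))$. Summing over runs and epochs gives the bound. ∎

## V. A Matching Lower Bound

**Theorem 3.** *Let $\epsilon>0$, $\delta\le1/8$ and $0<\Delta_{(1)}\le\dots\le\Delta_{(K-1)}\le\bar q/4$. Suppose an $\epsilon$-LDP policy returns the best arm within $n$ pulls, with probability at least $1-\delta$, on every instance whose sorted gaps are at least these numbers. Then*
$$
n\ \ge\ c\,\bar q\,\max_{1\le i<K}\Psi\big(i\log(1/\delta),\Delta_{(i)}\big)\ \ge\ c\,\bar q\,\Psi^* .
$$

In the hard instances, rewards lie on either side of a hidden point, at a distance whose logarithm is nearly uniform. Let $M=N/4$ and $\beta=\sum_{j\le M}1/j\ge d/5$. Let $p$ be uniform on $I_0=\{M+1,\dots,2M\}$, and let $\mathbb P(R=j)=1/(j\beta)$ for $1\le j\le M$. Then $1\le p\pm R\le N-2$. For a function $F$ on $\mathcal X$, put
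$$
TF(p)=\beta\,\mathbb E_R\big[F(p+R)-F(p-R)\big]=\sum_{j=1}^M\frac{F(p+j)-F(p-j)}j .
$$
This is a truncated Hilbert transform. We apply it to the map that sends a reward to the density of its report.

**Lemma 6.** *Let $r\in(1,2]$ and $r'=r/(r-1)$. Let $F$ map $\mathcal X$ into the unit ball of an $L_r$ space. Then, for every $j\ge1$,*
$$
\big(\mathbb E_p\|TF(p)\|_r^j\big)^{1/j}\le Cjr'.
$$

The proof is in Appendix C.

*Proof of Theorem 3.* Fix $i$, and put $\Delta=\Delta_{(i)}$ and $k=i\log(1/\delta)$. Call the first $i+1$ arms *live*. The other arms always pay $0$ and have gap $\bar q$. Let $\nu^0$ be the law on $\{0,N-1\}$ with $(1-4\Delta)\nu^0(\{0\})=q-2\Delta$, and set
$$
\nu_p^\pm=(1-4\Delta)\nu^0+3\Delta\,\mathrm{Law}(p\pm R)+\Delta\,\mathrm{Law}(p\mp R).
$$
The CDF of $\nu_p^\pm$ equals $q\mp\Delta$ at both $p-1$ and $p$. So $\nu_p^+$ has the strictly larger quantile, and the gap is at least $\Delta$.

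Stop the policy after $n$ pulls, padding with constant reports if it stops earlier. Consider the following joint laws of $p$ and the transcript, which includes the learner's randomness.

- Under $\mathbb P^0$, every live arm has law $\nu^0$. The transcript is independent of $p$.
- Under $\mathbb P^-$, every live arm has law $\nu_p^-$.
- Under $\mathbb P^a$, live arm $a$ has law $\nu_p^+$ and the other live arms have law $\nu_p^-$.

*Step 1: the information required.* The policy returns $a$ with $\mathbb P^a$-probability at least $1-\delta$. For all but at most one live arm $a$, it does so with $\mathbb P^-$-probability at most $1/2$. For these arms, data processing gives
$$
\mathrm{KL}(\mathbb P^-\|\mathbb P^a)\ge\tfrac12\log\tfrac1{4\delta}\ge\tfrac16\log\tfrac1\delta.
$$
Let $\mathcal K_t=\mathrm{KL}(\nu_p^-Q_t\,\|\,\nu_p^+Q_t)$. Summing the chain rule over the live arms gives
$$
\frac k6\le\sum_{t=1}^n\mathbb E^-\mathcal K_t.\tag{4}
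$$

*Step 2: one report.* Fix $t$ and the past. Let $g(x)$ be the density of $Q_t(\cdot\mid x)$ with respect to $\nu^0Q_t$, and take integrals and norms with respect to that measure. Then $e^{-\epsilon}\le g(x)\le e^\epsilon$ and $\int g(x)=1$. Integrating $(e^\epsilon-g(x))(g(x)-e^{-\epsilon})\ge0$, and using $g(x)^{1/b}\le e$, we obtain
$$
\|g(x)-1\|_2^2\le\frac1\zeta,\qquad \int g(x)^{1+1/b}\le e.\tag{5}
$$

Let $G^\pm$ be the density of $\nu_p^\pm Q_t$. We have $G^+\ge1/2$, $G^-\le3G^+$ and $G^+-G^-=2\Delta\,Tg(p)/\beta$. Therefore
$$
\mathcal K_t\le\int\frac{(G^+-G^-)^2}{G^+}\le\min\Big\{\frac{4\Delta\|Tg(p)\|_1}{\beta},\ \frac{8\Delta^2\|Tg(p)\|_2^2}{\beta^2}\Big\}.\tag{6}
$$
Note that $Tg=T(g-1)$. The triangle inequality gives $\|Tg(p)\|_1\le2\beta$ and $\|Tg(p)\|_2\le2\beta/\sqrt\zeta$, so $\mathcal K_t\le64/\varphi(\Delta)$. With $u=n/\varphi(\Delta)$, inequality (4) yields
$$
u\ge ck.\tag{7}
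$$

*Step 3: what the transcript reveals about $p$.* The inequality $y^{1+1/b}\le y+y(y-1)/b$ for $y\ge0$ and (5) give $\int(G^-)^{1+1/b}\le1+16\Delta^2/\zeta$. Convexity and (5) give $\int(G^-)^{1+1/b}\le1+7\Delta$. So this integral is at most $1+32/\varphi(\Delta)$. Conditioning successively, the likelihood ratio $\mathcal L=d\mathbb P^-/d\mathbb P^0$ satisfies
$$
\mathbb E^0\mathcal L^{1+1/b}\le e^{32u}.\tag{8}
$$

Suppose $Z\ge0$ satisfies $\|Z\|_{L_j(\mathbb P^0)}\le jV$ for all $j\ge1$. Take $j=2+u$. Hölder's inequality, (8) and (7) give
$$
\|Z\|_{L_2(\mathbb P^-)}\le\big(\mathbb E^0[\mathcal LZ^j]\big)^{1/j}\le e^{32u/j}\,\|Z\|_{L_{j(b+1)}(\mathbb P^0)}\le CbuV.\tag{9}
$$

*Step 4: cancellation.* Under $\mathbb P^0$ the channel $Q_t$ is independent of $p$, so Lemma 6 applies conditionally on it. First apply the lemma to $g/e$ with $r=1+1/b$. Since $\|\cdot\|_1\le\|\cdot\|_r$, the variable $Z=\|Tg(p)\|_1$ meets the hypothesis of (9) with $V=Cb$. Next apply it to $\sqrt\zeta\,(g-1)$ with $r=2$. Then $Z=\|Tg(p)\|_2$ meets the hypothesis with $V=C/\sqrt\zeta$.

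Combining (4), (6) and (9), and writing $W=d\varphi(\Delta)/b^2$, we get
$$
k\le\frac{Cn\Delta b^2u}{d}=\frac{Cn^2\Delta}{W},\qquad\quad k\le\frac{Cn\Delta^2b^2u^2}{\zeta d^2}\le\frac{Cn^3\Delta^2}{\zeta W^2}.
$$
Together with (7), these bound $n$ from below by a constant times each of the last three terms of (1).

*Step 5: the non-private term.* Repeat Step 1 with the laws on $\{0,N-1\}$ that give mass $q\mp\Delta$ to $0$. Their gap is at least $\Delta$, and data processing gives $\mathcal K_t\le C\Delta^2/\bar q$. Thus $n\ge c\bar qk/\Delta^2$, and (1) completes the proof. ∎

## VI. Further Discussion of the Results

Fix $q$ and $\delta=1/16$. Let $n^*$ be the smallest $n$ for which a policy as in Theorem 3 exists. Theorems 2 and 3 give $n^*=\tilde\Theta(\Psi^*)$, where $\tilde\Theta$ hides powers of $\log(Kd/\Delta_{(1)})$.

*a) The regimes of privacy.*

**Corollary 1.** *Let $H=\sum_i\Delta_{(i)}^{-2}$.*

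1. *If $\epsilon\le1$, then $n^*=\tilde\Theta\big(\epsilon^{-2}\big[H+d^{2/3}(\sum_i\Delta_{(i)}^{-6})^{1/3}\big]\big)$.*
2. *If $\epsilon\ge\log(d/\Delta_{(1)})$, then $n^*=\tilde\Theta\big(H+\sqrt{Hd}/\epsilon\big)$.*
3. *If $\epsilon\ge1$ and all gaps equal $\bar q/4$, then $n^*=\tilde\Theta\big(K+\sqrt{Kd}/\epsilon+(Ke^{-\epsilon})^{1/3}d^{2/3}\big)$.*

*Proof.* In case 1, $\zeta\asymp\epsilon^{-2}$, and (1) becomes $(k+k^{1/3}d^{2/3})/(\epsilon\Delta)^2$. In case 2, $\zeta\le4\Delta/d$, and (1) becomes $k/\Delta^2+\sqrt{kd}/(\epsilon\Delta)$. To pass from maxima to sums, use
$$
\max_i ia_i\le\sum_ia_i\le(1+\log K)\max_i ia_i
$$
for nonincreasing $a_i\ge0$. In case 3, $\zeta\asymp e^{-\epsilon}$ and $W\asymp d/\epsilon^2$. The last term matters only if $\epsilon\le2\log d$, where powers of $\epsilon$ are absorbed by $\tilde\Theta$. ∎

For two arms with a constant gap, the cost falls exponentially in $\epsilon$ until $\epsilon\approx\frac12\log\log N$. After that it falls only as $1/\epsilon$, until $\epsilon\approx\sqrt{\log N}$.

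*b) Domain-free identification is impossible in the local model.*

**Corollary 2.** *Let $\epsilon$ and $n$ be finite. No $\epsilon$-LDP policy finds the best arm within $n$ pulls, with probability $7/8$, on all two-armed instances on $[0,1]$ with gap at least $\bar q/4$.*

*Proof.* Embed $\mathcal X$ in $[0,1]$, apply Theorem 3, and let $d\to\infty$. ∎

*c) Identification is still cheaper than estimation.* For $\epsilon<1$, the following bound is due to Aamand et al. [7].

**Proposition 1.** *Let $\Delta\le\bar q/4$ and $d\ge Cb$. Suppose an $\epsilon$-LDP procedure returns, for every CDF $F$ and with probability at least $1/2$, a point $x$ with $F(x-1)\le q+\Delta$ and $F(x)\ge q-\Delta$. Then it needs at least $c\,d\varphi(\Delta)/b$ samples.*

*Proof.* Under the law $(1-4\Delta)\nu^0+4\Delta\delta_p$, where $\delta_p$ is a point mass, the only valid answer is $p$. The proof of (8) applies to this law. Hölder's inequality then bounds the success probability by $e^{32n/\varphi(\Delta)}M^{-1/(b+1)}$. ∎

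For example, at $\epsilon=\sqrt d$ two arms with a constant gap can be ordered with $\log^{O(1)}d$ pulls, while estimating a quantile takes $\Omega(\sqrt d)$.

*d) Short reports without privacy.*

**Corollary 3.** *Replace the privacy constraint by a limit of $s\ge C\log(Kd/\Delta_{(1)})$ bits per report. Then the optimal number of pulls is $\tilde\Theta\big(H+\sqrt{Hd}/s\big)$.*

*Proof.* Run Algorithm 1 with $\epsilon=s$, stopping if $\gamma_r<\Delta_{(1)}/6$. It stays in the clear regime, so every letter and every cell label fits in $s$ bits. The learner can generate the reports of Theorem 1 from the labels.

Conversely, a policy using more than $2^s/16$ pulls already meets the lower bound. For any other policy, pass its reports through randomized response with $\epsilon=2s$. The probability that some report changes is at most $1/16$, so Theorem 3 applies with $\delta=1/8$. ∎

## VII. Discussion and Future Directions

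We determined the minimax cost of locally private best-quantile-arm identification at every privacy level, up to logarithmic factors. The advantage of identification over estimation found in [1] survives in part: the dependence on $\log N$ cannot be removed, but its exponent drops from $1$ to $2/3$ or $1/2$.

We have not optimized the logarithmic factors or the running time. The dependence on $\delta$ is also not tight. The domain terms carry a factor $\log(1/\delta)$ in Theorem 2, and its square root or cube root in Theorem 3.

*Open problem for privacy.* Our lower bound uses the fact that each individual reports once. Two individuals who can be questioned repeatedly can compare their rewards with $O(\log\log N)$ bits [15]. It would be interesting to determine the complexity when each individual may be contacted a bounded number of times.

## Appendix A: Proof of Theorem 1

Let $\theta=1/(1+e^\epsilon)$. An individual reports one independent bit per cell. The bit equals $1$ with probability $1/2$ for its own cell $g(x)$, and with probability $\theta$ for every other cell. Changing the cell changes the probability of a report by a factor of at most $(1-\theta)/\theta=e^\epsilon$. This bound is preserved by averaging over the randomness of $g$.

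For a cell of probability $w$ with reported bit $\xi$, the variable $(\xi-\theta)/(1/2-\theta)$ has mean $w$. Its variance is at most $4\zeta+2w$, and its range has length $2\sqrt{1+4\zeta}\le2+4\zeta$. Let $\hat w$ be its average over the $n$ pulls, and apply Bernstein's inequality. ∎

## Appendix B: Proof of Lemma 1

(a) Let $\psi$ be the function to be read and $(a,S,f)$ the handle. Pull arm $a$. Label $x\in S$ by $\psi(f(x))$, and give other rewards a blank label. The label $\psi(v)$ has probability at least $m$, and the other nonblank labels have total probability at most $m/4$.

In the noisy regime, apply (2) with $\sigma=m$ and $\lambda=t+\Lambda$, and take a union bound over the $2^t$ labels. The correct label has estimate at least $3m/4$, and every other nonblank label has estimate below $m/2$. The cost is as claimed because $b=\tilde O(1)$.

In the clear regime, split the label into $\lceil t/\omega\rceil$ words. For each word, ask $O(\Lambda/m)$ individuals to send it, and take the most frequent nonblank answer. It is correct by a Chernoff bound.

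(b) The map $h$ is independent of $v$, so $\mathbb E\,\nu_i(\tilde u\setminus u)\le2^{-4\Lambda}$. Markov's inequality gives the first claim. The others follow from (2) and Definition 4.

(c) Obtain a cover $\tilde v$, and let $\nu'$ be the restriction of $\nu_a$ to it. Draw a fresh map $h$, and divide $\tilde v$ into cells according to $h(x|_\ell)$. Summing over distinct nodes of length $\ell$,
$$
\mathbb E\sum_{u\ne u'}\nu'(u)\nu'(u')\mathbf 1\{h(u)=h(u')\}\le2^{-4\Lambda}.
$$
Outside a negligible event, the sum is therefore at most $e^{-\Lambda}\le\alpha^2/64$. A cell of mass $w$ whose heaviest node has mass $y$ contributes at least $w(w-y)\ge(w-y)^2$. So $w-y\le\alpha/8$ in every cell.

Estimate all cell masses within $\alpha/8$ by (2). Nodes outside $v$ have $\nu'$-mass at most $e^{-\Lambda}$, so the largest estimate is within $\alpha$ of $\mu$. The cell $S$ attaining it has mass at least $\mu-\alpha/4$, and its heaviest node has mass at least $\mu-\alpha/2$. If $\mu\ge2\alpha$, that node lies inside $v$, and $(a,S,x\mapsto x|_\ell)$ is a handle of strength $\alpha$ for it. ∎

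## Appendix C: Proof of Lemma 6

We follow the standard proof that singular integrals map bounded functions to functions of bounded mean oscillation, keeping track of $r$. We use two published results.

- [18]: On $\ell^r(\mathbb Z)$ with $1<r\le2$, the operator $\mathcal Hf(p)=\sum_{x\ne p}f(x)/(x-p)$ has norm $\pi\cot(\pi/(2r'))\le2r'$.
- [19], in dyadic form: Suppose a real function $\Phi$ on $I_0$ has mean absolute deviation at most $V$ on every dyadic subinterval. Then $(\mathbb E_p|\Phi-\mathbb E_p\Phi|^j)^{1/j}\le CjV$ for all $j\ge1$.

By Fubini's theorem, the first bound also holds on $\ell^r(\mathbb Z;L_r)$. Extend $F$ by zero and put $\Phi(p)=\|\mathcal HF(p)\|_r$. For $p\in I_0$, the terms omitted from $TF(p)$ have total norm at most $\log3+\log2<2$. So it suffices to bound the moments of $\Phi$. As $F$ is supported on $4M$ points, $\mathbb E_p\Phi\le8r'$.

Let $I\subseteq I_0$ be an interval. Write $F=F_1+F_2$, where $F_1$ is the restriction of $F$ to the concentric interval of length $3|I|$. The norm bound and Jensen's inequality show that the average of $\|\mathcal HF_1\|_r$ over $I$ is at most $6r'$. For $p,p'\in I$,
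$$
\|\mathcal HF_2(p)-\mathcal HF_2(p')\|_r\le2|I|\sum_{y>|I|}y^{-2}\le2 .
$$
Thus $\Phi$ is, on average over $I$, within $6r'+2\le7r'$ of a constant. Its mean absolute deviation on $I$ is then at most $14r'$, and the second result completes the proof. ∎
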